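\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(A\arabic{assumption})}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ks}{\mathcal{K}_{\mathrm{src}}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\lf}{\underline{f}}
\newcommand{\uf}{\overline{f}}
\newcommand{\bF}{\overline{F}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\zO}{z^h_{\Oc}}
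\newcommand{\be}{\mathbf{e}}

\title[Sharp error estimates on thin neighborhoods of geodesics]{Sharp Error Estimates of a Semi-Lagrangian Scheme for the Minimum Time Problem on Thin Neighborhoods of Geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the fully discrete semi-Lagrangian scheme for the minimum time problem, with time and space steps of order $h$, restricted to a set that contains the $\delta$-optimal trajectories. Akian and Liu stated an error bound $O(h)$ without this restriction and $O(h/\delta)$ with it, and left open whether the constant can be made independent of $\delta$. We determine the dependence on $\delta$. If the inverse speed is semiconcave in position and direction, the discrete value exceeds the exact one by $O(h)$ as soon as $\delta\geq Ch\log\log(1/h)$, whatever the shape of the set. If it is only Lipschitz in the direction, the threshold is $(h\log(1/h))^{1/2}$. Both thresholds are optimal. In the first case we also bound the error from below, without semiconvexity assumptions, and obtain the rate $h\min\{p,\log(1/h)\}$ in every $\ell^p$ norm. This rate is optimal too, so the uniform $O(h)$ bound fails in general, even for smooth data. As an application, we prove the complexity bound $\widetilde O(\varepsilon^{-(d+1)/2})$ for a multilevel method without assuming an error estimate on the restricted grids.
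\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Context}
The minimum time needed to reach a target $\K\subset\R^d$ solves an eikonal equation. A semi-Lagrangian scheme replaces this equation by the Bellman equation of a controlled Markov chain on a grid \cite{KD01}. When the scheme is causal, the fast-marching method \cite{Tsi95,Set96} solves it in one pass. The time step is then comparable to the mesh step $h$, and the general theory of monotone schemes \cite{CL84} only gives an error $O(h^{1/2})$.

Akian and Liu \cite{AL24} looked for conditions that give order $1$. Their main result \cite[Theorem 4.7]{AL24} states that the discrete solution $z^h$ and the value function $v$ satisfy $\sup|z^h-v|\leq Ch$, provided the inverse speed and the distance to $\K$ are both semiconcave and semiconvex. They extend it to the solution $\zO$ of the scheme restricted to a domain $\Oc$. At points whose $\delta$-optimal trajectories stay in $\Oc$, and under a regularity assumption on $\partial\Oc$, their bound becomes $(C_1+C_2/\delta)h$ \cite[Theorem 5.4]{AL24}.

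The dependence on $\delta$ decides whether restricting the grid saves work. The multilevel fast-marching method of Akian, Gaubert and Liu \cite{AGL23} computes on such sets $\Oc$, with $\delta$ of the order of the error. Its complexity analysis assumes an error bound that is uniform in $\Oc$, and the validity of this assumption is posed there as an open question. The bound $h/\delta$ only gives the assumption with order $1/2$, which brings no gain, and \cite[Remark 5.7]{AL24} asks for a constant independent of $\delta$. Restrictions of isotropic fast marching to a neighborhood of an optimal path were studied earlier by Clawson, Chacon and Vladimirsky \cite{CCV14}.

Several other results concern problems without constraints. Zhao \cite{Zha05} proved the rate $h\log(1/h)$ for the upwind approximation of a Euclidean distance function. For convex equations on the torus, Basti and Camilli \cite{BC26}, following Lin and Tadmor \cite{LT01}, obtained order $1$ in $L^1$ and order $\frac12+\frac1{2p}$ in $L^p$. For the vanishing viscosity limit, the error is $O(\varepsilon)$ in regions of strong regularity \cite{Fle71}. Chaintron and Daudin \cite{CD25} and Cirant and Goffi \cite{CG25} proved the optimal uniform rate $\varepsilon\log(1/\varepsilon)$ for uniformly convex Hamiltonians.

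\subsection{Contribution}
We measure the regularity of the speed with respect to the direction by an exponent $\sigma\in[1,2]$. The value $\sigma=1$ is the semiconcavity assumption of \cite{AL24}. The value $\sigma=2$ follows from that same assumption for isotropic speeds, and it holds for all $C^{1,1}$ speeds. Put
\begin{equation}\label{Esigma}
\mathcal E_\sigma(h)=h^{\sigma/2}\quad\text{if }\sigma<2,\qquad \mathcal E_2(h)=h\log(1/h).
\end{equation}
In Theorem \ref{th-upper} we show that, for $\delta\geq Ch^{\sigma/2}$ and for \emph{any} set $\Oc$ containing the $\delta$-optimal trajectories from $x$,
\begin{equation}\label{intro-upper}
\zO(x)-v(x)\leq Ch+C\,\mathcal E_\sigma(h)\exp\big(-c\,\delta^{2/\sigma}/h\big).
\end{equation}
Proposition \ref{prop-sharp} shows that the last term is attained, up to the values of the constants. The smallest $\delta$ that guarantees an upper bound $O(h)$ is therefore of exact order
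\[
h\log\log(1/h)\quad\text{if }\sigma=2,\qquad \big(h\log(1/h)\big)^{\sigma/2}\quad\text{if }\sigma<2.
\]
The bound of \cite{AL24} requires $\delta$ of order $1$ for the same conclusion. The chain used there follows an open-loop control and is charged for leaving $\Oc$. We construct a feedback that keeps the chain in $\Oc$ with probability one, and we estimate its cost.

For $\sigma=2$ we also prove a pointwise bound in the other direction. The two bounds give our main result, Theorem \ref{th-main}. For $\delta\geq Ch\log\log(1/h)$, the error is $O(h)$ at the points where the minimum time function is touched from below by a paraboloid of bounded curvature, and
\begin{equation}\label{intro-lp}
\|\zO-v\|_{\ell^p}\leq Ch\min\{p,\log(1/h)\},\qquad 1\leq p\leq\infty.
\end{equation}
The norm is taken over the nodes whose $\delta$-optimal trajectories stay in $\Oc$, and $\Oc=\R^d$ is allowed. We need neither semiconvexity of the data, nor convexity of the velocity sets, nor regularity of $\Oc$.

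The case $p=\infty$ is a discrete counterpart of \cite{CD25,CG25}, and its logarithm cannot be removed. Proposition \ref{prop-lens} shows that \eqref{intro-lp} is attained for a smooth isotropic speed with a ball as target. Thus \cite[Theorem 4.7]{AL24} does not hold as stated. (The proof of \cite[Proposition 4.5]{AL24} applies Jensen's inequality in the state variable with a control that depends on that state.) We use none of the error estimates of \cite{AL24}.

Section \ref{sec-pre} fixes the setting. Sections \ref{sec-upper} and \ref{sec-lower} prove the upper and lower bounds, and Section \ref{sec-sharp} proves their optimality. Section \ref{sec-ml} treats the multilevel method.

\section{Preliminaries}\label{sec-pre}

\subsection{The Minimum Time Problem}
Let $d\geq2$ and let $S_1$ be the unit sphere of $\R^d$. The state obeys $\dot y=f(y,\alpha)\alpha$, with control $\alpha\in S_1$. Set
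\[
F(x,q)=\frac{|q|}{f(x,q/|q|)},\qquad F(x,0)=0,\qquad N(x,p)=\max_{\alpha\in S_1}\,(-p\cdot\alpha)f(x,\alpha).
\]
The following assumptions are in force throughout.

\begin{assumption}\label{A1}
The speed $f$ is Lipschitz on $\R^d\times S_1$ and $0<\lf\leq f\leq\uf$. The target $\K$ is nonempty and compact, and it is a union of closed balls of a fixed radius $r_\K>0$.
\end{assumption}

\begin{assumption}\label{A2}
There are $\sigma\in[1,2]$ and $M>0$ with the following property. For each $(x,\alpha)\in\R^d\times S_1$ there are vectors $a,\pi$ of norm at most $M$ such that
\begin{equation}\label{super}
F(x+\xi,\alpha+w)\leq F(x,\alpha)+a\cdot\xi+\pi\cdot w+M(|\xi|^2+|w|^\sigma)\qquad\forall\,\xi,w\in\R^d.
\end{equation}
\end{assumption}

The condition on $\K$ is the interior ball condition of \cite{CS95} and \cite[Lemma 3.3]{AL24}. If $1/f(\cdot,\alpha)$ is semiconcave uniformly in $\alpha$, then \ref{A2} holds with $\sigma=1$ and $\pi=0$. If in addition $f$ does not depend on $\alpha$, it holds with $\sigma=2$, because $|\alpha+w|\leq1+\alpha\cdot w+|w|^2/2$. It also holds with $\sigma=2$ when $f$ has a Lipschitz gradient on $\R^d\times S_1$.

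The convex envelope of $F(x,\cdot)$ is
\begin{equation}\label{relax}
\bF(x,q)=\min\Big\{\sum_it_iF(x,\alpha_i)\ \Big|\ t_i\geq0,\ \alpha_i\in S_1,\ \sum_it_i\alpha_i=q\Big\}.
\end{equation}
In an optimal decomposition, $t=\sum_it_i$ lies between $|q|$ and $|q|\uf/\lf$. Both $F$ and $\bF$ are Lipschitz in $q$, and Lipschitz in $x$ with a constant $O(|q|)$. Applying \eqref{super} to the vectors $\alpha_i+w/t$ shows that $\bF$ also satisfies \ref{A2}, with a larger $M$.

The travel time $\tau(x,y)$ is the infimum of $\int F(\gamma,\gamma')$ over Lipschitz paths from $x$ to $y$. By the relaxation theorem \cite[Chapter 2]{AC84}, it equals the minimum of $\int\bF(\gamma,\gamma')$, which is attained. We call the minimizers \emph{optimal paths} and parametrize them by arclength. The minimum time function and its Kruzhkov transform are
\[
T(x)=\min_{b\in\K}\tau(x,b),\qquad v=1-e^{-T}.
\]
The function $T$ is Lipschitz, and it is a viscosity solution of $N(x,\nabla T)=1$ outside $\K$ \cite[Chapter IV]{BCD97}. For $\delta>0$ and an arbitrary set $\Oc\subset\R^d$, define
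\[
\Gamma^\delta_x=\big\{y\mid 1-e^{-\tau(x,y)-T(y)}<v(x)+\delta\big\},\qquad
\Oc_\delta=\{x\mid\Gamma_x^\delta\subset\Oc\cup\K\}.
\]
The set $\Gamma^\delta_x$ is contained in the $\delta$-geodesic set of \cite{AL24}, so $\Oc_\delta$ contains the set so denoted there. On $\Oc_\delta$, the value function of the problem constrained to $\Oc\cup\K$ equals $v$. The unconstrained problem is the case $\Oc=\R^d$, $\delta=1$.

\subsection{The Full Discretization Scheme}
Let $X^h=h\mathbb Z^d$. For a node $y$ and $\alpha\in S_1$, we regard the weights that interpolate at $y+h\alpha$ as the law of a random node $Y=Y_{y,\alpha}$. We assume that, for a fixed $\kappa\geq1$,
\begin{equation}\label{interp}
\E Y=y+h\alpha,\qquad|Y-y|\leq\kappa h,\qquad Y=y+h\alpha\ \text{ if }y+h\alpha\in X^h.
\end{equation}
This covers multilinear interpolation, and piecewise affine interpolation on a triangulation of the grid cells. The scheme of \cite{AL24} is
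\begin{equation}\label{scheme}
\zO(y)=\inf_{\alpha\in S_1}\big\{(1-hF(y,\alpha))\,\E\zO(Y_{y,\alpha})+hF(y,\alpha)\big\},\qquad y\in X^h\cap(\Oc\setminus\K),
\end{equation}
with $\zO=0$ on $\K$ and $\zO=1$ outside $\Oc\cup\K$. For $h<\lf$ this is the fixed point equation of a contraction, and its unique bounded solution takes values in $[0,1]$. We write
\[
U=-\log(1-\zO)\in[0,\infty].
\]

Unless stated otherwise, the positive constants $C,c,h_0$ depend only on $d,f,\K,\sigma,\kappa$. They never depend on $h$, $\delta$, $\Oc$ or the point considered. We always assume $h\leq h_0$.

By \eqref{scheme} and Jensen's inequality,
\begin{equation}\label{onestep}
U(y)\leq hF(y,\alpha)+Ch^2+\E U(Y_{y,\alpha})\qquad\text{for }y\in X^h\cap(\Oc\cup\K),\ \alpha\in S_1.
\end{equation}
Randomization extends this inequality to relaxed velocities.

\begin{lemma}\label{lem-step}
There is a constant $\kappa_1\geq\kappa$ with the following property. If $y\in X^h$, $\overline B(y,\kappa_1h)\subset\Oc\cup\K$ and $|q|\leq2$, there is a random node $Y$ with $|Y-y|\leq\kappa_1h$, $\E Y=y+hq$ and
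\[
U(y)\leq h\bF(y,q)+Ch^2+\E U(Y).
\]
\end{lemma}
\begin{proof}
Let $k=\lceil2\uf/\lf\rceil$ and $\kappa_1=k\kappa$, and take an optimal decomposition in \eqref{relax}. With probability $t_i/k$, make $k$ steps with control $\alpha_i$. With the remaining probability, stay at $y$. Apply \eqref{onestep} to each step and use the Lipschitz continuity of $F$ in $x$.
\end{proof}

Lower bounds on $U$ will come from the next comparison lemma. Let $\Nc$ be the set of nodes within distance $\kappa h$ of $X^h\cap(\Oc\setminus\K)$.

\begin{lemma}\label{lem-comp}
Let $A\geq1$, and let $W:\Nc\to\R$ satisfy $W\leq Ah$ on $\Nc\cap\K$. Suppose that, for all $y\in X^h\cap(\Oc\setminus\K)$ and $\alpha\in S_1$,
\[
|W(Y_{y,\alpha})-W(y)|\leq Ah,\qquad hF(y,\alpha)+\E W(Y_{y,\alpha})-W(y)\geq-Ah^2.
\]
Then $U\geq W-Ch(1+|W|)$ on $\Nc$, where $C$ and $h_0$ also depend on $A$.
\end{lemma}
\begin{proof}
Let $B=2A^2\uf$ and $Z=\exp(Ah-(1-Bh)W)$. Since $e^t\leq1+t+t^2$ for $|t|\leq1$,
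\[
(1-hF)\frac{\E Z(Y)}{Z(y)}\leq(1-hF)\big(1+(1-Bh)hF+2A^2h^2\big)\leq(1-hF)(1+hF)\leq1.
\]
The function $1-\zO-Z$ is nonpositive on $\K$ and outside $\Oc\cup\K$. By \eqref{scheme}, $S=\sup_\Nc(1-\zO-Z)^+$ therefore satisfies $S\leq(1-h/\uf)S$. Hence $S=0$, that is, $e^{-U}\leq Z$.
\end{proof}

\subsection{An Extension of the Minimum Time Function}
The function $T$ is not semiconcave across $\partial\K$, so we modify it inside $\K$. The construction is a variant of the argument of Cannarsa and Sinestrari \cite{CS95}.

Every $b\in\K$ lies on the boundary of a closed ball $B_b\subset\K$ of radius $r_\K/2$. Let $\nu_b$ be its outer unit normal at $b$. Put $p_b=\nu_b/N(b,\nu_b)$, and let $\alpha_b$ attain the maximum that defines $N(b,\nu_b)$. Then
\begin{equation}\label{pb}
\bF(b,q)\geq-p_b\cdot q\quad\forall q,\qquad\bF(b,\alpha_b)=-p_b\cdot\alpha_b,\qquad\nu_b\cdot\alpha_b\leq-\lf/\uf.
\end{equation}

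\begin{lemma}\label{lem-ext}
There is a Lipschitz function $\tT$, bounded below, such that $T=\max(\tT,0)$ and
\begin{equation}\label{ext}
\tT(x)\leq\tau(x,y)+\tT(y),\qquad\tT(y)\leq p_b\cdot(y-b)+C|y-b|^2
\end{equation}
for all $x,y\in\R^d$ and $b\in\K$. If $\sigma=2$, then $\tT$ is semiconcave on $\R^d$.
\end{lemma}
\begin{proof}
Let $g_b(y)=p_b\cdot(y-b)+C_0(\sqrt{1+|y-b|^2}-1)$. We claim that, for $C_0$ large,
\begin{equation}\label{claim}
T(x)\leq\tau(x,y)+g_b(y)\qquad\text{for }x\notin\K,\ y\in\R^d,\ b\in\K.
\end{equation}
Put $r=|y-b|$. Since $T(x)\leq\tau(x,y)+r/\lf$, it suffices to treat $r$ below a small constant. Note that $|p_b\cdot(y'-b)|\leq C|y'-b|^2$ for $y'\in\partial B_b$.

If $y\notin B_b$, the ray from $y$ in the direction $\alpha_b$ meets $\partial B_b$ at a point $y'$ with $|y'-y|\leq Cr$. By \eqref{pb},
\[
\tau(y,y')\leq p_b\cdot(y-y')+Cr^2\leq p_b\cdot(y-b)+Cr^2,
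\]
which gives \eqref{claim}.

If $y\in B_b$, an optimal path from $x$ to $y$ meets $\partial B_b$ at some $y'$, and $T(x)\leq\tau(x,y)-\tau(y',y)$. This gives \eqref{claim} if $\tau(y',y)\geq|p_b|r$. Otherwise the path from $y'$ to $y$ has length at most $Cr$, and \eqref{pb} yields
\[
\tau(y',y)\geq-p_b\cdot(y-y')-Cr^2\geq-p_b\cdot(y-b)-Cr^2.
\]
This proves \eqref{claim}.

The function $g=\inf_{b\in\K}g_b$ is Lipschitz, semiconcave and nonpositive on $\K$, and it tends to $+\infty$ at infinity. Define $\tT(x)=\min_y\{\tau(x,y)+g(y)\}$. Then \eqref{ext} holds, $\tT\leq0$ on $\K$, and $\tT=T$ outside $\K$ by \eqref{claim}.

Let $\sigma=2$, and let $\gamma$ be an optimal path from $x$ to a minimizing $y$. Use the paths $\gamma(s)\pm(1-s)^+\xi$ as competitors from $x\pm\xi$. By \ref{A2} for $\bF$ and the semiconcavity of $g$, we get $\tT(x+\xi)+\tT(x-\xi)-2\tT(x)\leq C|\xi|^2$.
\end{proof}

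\section{The Scheme Under State Constraints: Controlled Markov Chain and Upper Error Bound}\label{sec-upper}

We steer the chain along one optimal path and keep it inside a paraboloid around that path. We first bound the cost of a deviation, and then construct the feedback.

\subsection{The Cost of Deviating From an Optimal Path}
Fix $x\notin\K$ and an optimal path $\gamma:[0,\ell]\to\R^d$ from $x$ to $\K$. Thus $\ell\leq\uf\,T(x)$. Let $b=\gamma(\ell)$, and set $\gamma(s)=b+(s-\ell)\alpha_b$ for $\ell<s\leq\ell+1$. Put
\[
I(s)=\int_s^\ell\bF\big(\gamma(\min\{r,\ell\}),\gamma'(r)\big)\,dr,\qquad\hat s=(s-\ell)^+.
\]
Then $I(s)=\tT(\gamma(s))$ for $s\leq\ell$, and $I(s)=\hat s\,p_b\cdot\alpha_b$ for $s\geq\ell$.

\begin{lemma}\label{lem-costate}
There is a Lipschitz map $p:[0,\ell+1]\to\R^d$ with $|p|+|p'|\leq C$ such that, for all $\xi,w\in\R^d$,
\begin{align}
\tT(\gamma(s)+\xi)&\leq I(s)+p(s)\cdot\xi+C(\ell+2-s)|\xi|^2+C\hat s^2,\label{P1}\\
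\bF(\gamma(s)+\xi,\gamma'(s)+w)&\leq-I'(s)-p'(s)\cdot\xi-p(s)\cdot w+C(|\xi|^2+|w|^\sigma+\hat s).\label{P2}
\end{align}
The first inequality holds for every $s$, and the second for almost every $s$.
\end{lemma}
\begin{proof}
Let $(a(s),\pi(s))$ be given by \ref{A2} for $\bF$ at $(\gamma(\min\{s,\ell\}),\gamma'(s))$. The admissible pairs form a compact-valued map with closed graph, so the choice can be made measurable. Set $p(s)=p_b+\int_s^\ell a$.

For $s\leq\ell$, translating the path gives
\[
\tT(\gamma(s)+\xi)\leq\int_s^\ell\bF(\gamma+\xi,\gamma')+\tT(b+\xi),
\]
and \eqref{P1} follows from \eqref{super} and \eqref{ext}. For $s>\ell$, it follows from \eqref{ext} and $|p(s)-p_b|\leq C\hat s$. For $s\leq\ell$, \eqref{P1} shows that $p(s)$ is a supergradient of the Lipschitz function $\tT$. Hence $|p|\leq C$.

If $\sigma=1$, then \eqref{P2} follows from \eqref{super}, since $(\pi+p)\cdot w\leq C|w|$. Let $\sigma>1$. For a Lipschitz map $\zeta$ with $\zeta(0)=0$ and for $|t|\leq1$,
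\[
T(x)\leq\int_0^\ell\bF(\gamma+t\zeta,\gamma'+t\zeta')+\tT(b+t\zeta(\ell))\leq T(x)+t\int_0^\ell(p+\pi)\cdot\zeta'+O(|t|^\sigma),
\]
where we integrated by parts. So $\pi=-p$ almost everywhere on $[0,\ell]$. For $s>\ell$ we have $\pi=-p_b$, because $\alpha_b$ minimizes $q\mapsto\bF(b,q)+p_b\cdot q$. Now \eqref{P2} follows from \eqref{super} and $\hat s|w|\leq\hat s+|w|^\sigma$.
\end{proof}

\subsection{Keeping a Random Walk Inside a Paraboloid}
We use a logarithmic barrier, as Lasry and Lions \cite{LL89} do for diffusions with state constraints. Since the control is bounded and the walk jumps, a drift is not sufficient close to the boundary. There we move deterministically along a grid line, as in \cite[Lemma 5.3]{AL24}.

\begin{lemma}\label{lem-conf}
There are constants $\theta\in(0,1)$ and $n_0\geq1$ such that the following holds for $t\geq n\geq n_0$. For $|\xi|^2<nt$, let
\[
V_t(\xi)=t^{1-\sigma/2}\varphi(|\xi|^2/t),\qquad\varphi(m)=-\log\big(1-e^{\theta(m-n)}\big).
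\]
Then every such $\xi$ satisfies one of the following.
\begin{enumerate}
\item There is $w$ with $|w|\leq1$ and $|\xi+w|\leq|\xi|$ such that every centered random vector $\zeta$ with $|\zeta|\leq\kappa_1+2$ satisfies $|\xi+w+\zeta|^2<n(t+1)$ and
\[
\E V_{t+1}(\xi+w+\zeta)+c|w|^\sigma\leq V_t(\xi)+Ce^{-\theta n}t^{-\sigma/2}.
\]
\item There is $\iota\in\mathbb Z^d\cap S_1$ with $|\xi+\iota|<|\xi|$ and $V_t(\xi+\iota)\leq V_t(\xi)-c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j(m)=1/(e^{\theta(n-m)}-1)$. Then $\varphi=\log(1+j)$, $\varphi'=\theta j$ and $j'=\theta j(1+j)$. The function $1/(1+j)=1-e^{\theta(m-n)}$ is $\theta$-Lipschitz for $m\leq n$ and vanishes at $n$. Suppose that $\theta(1+j(m))|\Delta|\leq1/2$. Then $m+\Delta<n$, and between $m$ and $m+\Delta$ we have $1+j\leq2(1+j(m))$, hence $j\leq3j(m)$. Therefore
\begin{equation}\label{taylor}
\varphi(m+\Delta)\leq\varphi(m)+\theta j\Delta+3\theta^2j(1+j)\Delta^2,\qquad j=j(m).
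\end{equation}
From now on $m=|\xi|^2/t$, $j=j(m)$ and $\kappa_2=\kappa_1+2$. Note that $|\xi|\leq t$, so $m\leq|\xi|$.

\textbf{Case 1: $j(|\xi|+1)\leq t$.} Take $w=-j\xi/t$. Then $|w|\leq1$ and $|\xi+w|^2\leq|\xi|^2-jm$. The increment
\[
\Delta=\frac{|\xi+w+\zeta|^2}{t+1}-m=\frac{|\xi+w+\zeta|^2-|\xi|^2-m}{t+1}
\]
satisfies, with $C_1\geq1$ depending only on $\kappa_2$,
\[
|\Delta|\leq C_1\frac{|\xi|+1}t,\qquad\Delta^2\leq4C_1^2\,\frac{m+1}{t+1},\qquad\E\Delta\leq\frac{\kappa_2^2-(1+j)m}{t+1}.
\]
Fix $\theta=1/(24C_1^2)$. Then $\theta(1+j)|\Delta|\leq3\theta C_1\leq1/2$. So $m+\Delta<n$, and \eqref{taylor} gives
\[
\E\varphi(m+\Delta)-\varphi(m)\leq\frac{\theta j}{t+1}\Big(\kappa_2^2-(1+j)\frac{m-1}2\Big).
\]
Moreover $\varphi(m)\leq j$, and $t^{\sigma/2}|w|^\sigma=j^\sigma m^{\sigma/2}\leq j(1+j)(1+m)$. Hence
\[
\E\varphi(m+\Delta)-\varphi(m)+\frac{\varphi(m)}t+\frac\theta8\,t^{\sigma/2-1}|w|^\sigma\leq\frac{\theta j}{t+1}\Big(\kappa_2^2+\frac2\theta-(1+j)\frac{m-3}4\Big).
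\]
The right side is nonpositive if $m\geq3+4(\kappa_2^2+2/\theta)$. For smaller $m$ it is at most $Ce^{-\theta n}/t$, provided $n_0$ is large. Multiply by $(t+1)^{1-\sigma/2}$ and use $(t+1)^{1-\sigma/2}(1-1/t)\leq t^{1-\sigma/2}$. This gives (i).

\textbf{Case 2: $j(|\xi|+1)>t$.} Then $j>1/2$, so $m>n-2/\theta$, and $|\xi|$ is large if $n_0$ is large. Let $\iota$ reduce the modulus of the largest coordinate of $\xi$. Then $|\xi|^2$ decreases by at least $2|\xi|/\sqrt d-1\geq(|\xi|+1)/\sqrt d$. So $m$ decreases by at least $\Delta_0=1/(j\sqrt d)$. On $[m-\Delta_0,m]$, the function $\log j(\cdot)$ varies by at most $\theta(1+j)\Delta_0\leq1$. Thus $\varphi$ decreases by at least $\theta j\Delta_0/3=\theta/(3\sqrt d)$, which gives (ii).
\end{proof}

\subsection{The Upper Error Bound}

\begin{proposition}\label{prop-tube}
There is a constant $C_*$ with the following property. Let $x\in X^h\setminus\K$ satisfy $T(x)\leq2\log(1/h)$, and let $\gamma:[0,\ell]\to\R^d$ be an optimal path from $x$ to $\K$. Let $n_0\leq n\leq\theta^{-1}\log(1/h)$ and $n\leq t_0\leq1/h$. If
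\begin{equation}\label{tube}
\overline B\Big(\gamma(s),\,C_*\sqrt{hn(s+ht_0)}\Big)\subset\Oc\cup\K\qquad\text{for }0\leq s\leq\ell,
\end{equation}
then, with $k_*=\lfloor(\ell+1)/h\rfloor$,
\[
U(x)-T(x)\leq C(1+\ell)^2h+Che^{-\theta n}\Big(t_0^{1-\sigma/2}+\sum_{k=0}^{k_*}(k+t_0)^{-\sigma/2}\Big).
\]
\end{proposition}
\begin{proof}
By \eqref{pb}, there is a constant $s_1\in(0,1]$ such that $\operatorname{dist}(\gamma(s),\R^d\setminus\K)\geq c\hat s$ for $s\leq\ell+s_1$. For an integer $k\geq0$ and a node $y$, write $s=kh$ and $\xi=y-\gamma(s)$. Call $(k,y)$ \emph{admissible} if
\[
s\leq\ell+s_1,\qquad\operatorname{dist}(y,\R^d\setminus\K)\leq\kappa_1h,\qquad|\xi|^2<h^2n(k+t_0)=hn(s+ht_0).
\]
There are finitely many admissible pairs, and they satisfy
\begin{equation}\label{over}
\hat s\leq C(|\xi|+h).
\end{equation}
This has two consequences. First, $|\xi|^2\leq Ch\log^2(1/h)$, so $s+h\leq\ell+s_1$. Second, $\hat s\leq\frac12(s+ht_0)+Chn$, so $s'=\min\{s,\ell\}$ satisfies $s+ht_0\leq C(s'+ht_0)$. If $C_*$ is large, \eqref{tube} at $s'$ then gives $\overline B(y,\kappa_1h)\subset\Oc\cup\K$.

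Let $r_k=(1+\ell)h^2+he^{-\theta n}(k+t_0)^{-\sigma/2}$, and define
\begin{align*}
P(k,y)&=I(s)+p(s)\cdot\xi,\\
\Phi(k,y)&=P(k,y)+B_1\big(hV_{k+t_0}(\xi/h)-\hat s^2\big)+B_2(\ell+2-s)|\xi|^2+B_3\Big(h+\sum_{i=k}^{k_*}r_i\Big).
\end{align*}
The constants $B_1,B_2,B_3$ are chosen large, in this order. We claim that $U(y)\leq\Phi(k,y)$ for all admissible pairs. Suppose not. Take a pair that violates the claim, with $k$ maximal and then $|\xi|$ minimal. We reach a contradiction in each of three cases.

\textbf{Case 1: $y\in\K$.} Here $U(y)=0$ and $\tT(y)\geq-Ch$. By \eqref{P1} and \eqref{over},
\[
P(k,y)-B_1\hat s^2\geq-C(1+B_1)\big((\ell+2-s)|\xi|^2+h\big).
\]
Since $V\geq0$, we get $\Phi(k,y)\geq0$.

\textbf{Case 2: $y\notin\K$, and Lemma \ref{lem-conf}(ii) holds for $\xi/h$ and $t=k+t_0$.} The pair $(k,y+h\iota)$ is admissible and has a smaller deviation, so it satisfies the claim. The step with control $\iota$ is deterministic by \eqref{interp}. By \eqref{onestep},
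\[
U(y)\leq Ch+\Phi(k,y+h\iota)\leq\Phi(k,y)+Ch-cB_1h\leq\Phi(k,y).
\]

\textbf{Case 3: $y\notin\K$, and Lemma \ref{lem-conf}(i) holds, with a vector $w$.} Apply Lemma \ref{lem-step} with $q=(\gamma(s+h)-\gamma(s))/h+w$. The new deviation is $\xi'=Y-\gamma(s+h)=\xi+hw+h\zeta$, where $\zeta$ is centered and $|\zeta|\leq\kappa_1+2$. So $(k+1,Y)$ is admissible, and
\begin{equation}\label{induct}
U(y)\leq h\bF(y,q)+Ch^2+\E\Phi(k+1,Y).
\end{equation}
By the convexity of $\bF(y,\cdot)$ and \eqref{P2},
\begin{align*}
h\bF(y,q)&\leq\int_s^{s+h}\bF(\gamma(r)+\xi,\gamma'(r)+w)\,dr+Ch^2\\
&\leq P(k,y)-\E P(k+1,Y)+Ch\big(|\xi|^2+|w|^\sigma+\hat s+h\big).
\end{align*}
From $(k,y)$ to $(k+1,Y)$, the expected increment of the factor of $B_1$ in $\Phi$ is at most $-ch|w|^\sigma-2h\hat s+Cr_k$. That of the factor of $B_2$ is at most $-h|\xi|^2+Cr_k$, because $\E|\xi'|^2\leq|\xi|^2+Ch^2$. That of the factor of $B_3$ is $-r_k$. So the right side of \eqref{induct} is at most $\Phi(k,y)$.

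This proves the claim. Apply it to $(0,x)$, and use $I(0)=T(x)$ and $\varphi(0)\leq Ce^{-\theta n}$.
\end{proof}

It remains to fit the tube \eqref{tube} inside $\Gamma^\delta_x$. Recall the notation \eqref{Esigma}.

\begin{theorem}\label{th-upper}
Assume \ref{A1} and \ref{A2}. For every $h\leq h_0$, every $\delta\geq Ch^{\sigma/2}$, every $\Oc\subset\R^d$ and every $x\in X^h\cap\Oc_\delta$,
\[
\zO(x)-v(x)\leq Ce^{-T(x)/2}\Big(h+\mathcal E_\sigma(h)\exp\big(-c\,\delta^{2/\sigma}/h\big)\Big).
\]
\end{theorem}
\begin{proof}
The error vanishes on $\K$ and is always at most $e^{-T(x)}$. So we may assume that $x\notin\K$ and $T(x)\leq2\log(1/h)$. With a small constant $c_1$, take
\[
t_0=n=\min\big\{c_1\delta^{2/\sigma}/h,\ \theta^{-1}\log(1/h)\big\}.
\]
The conditions on $h$ and $\delta$ ensure that $n_0\leq n\leq1/h$.

To check \eqref{tube}, let $y=\gamma(s)+\xi\notin\K$ belong to one of its balls. The function $G_x=\tau(x,\cdot)+T-T(x)$ is Lipschitz and vanishes on $\gamma([0,\ell])$. If $s\leq hn$, then $G_x(y)\leq C|\xi|\leq Chn$. If $s>hn$, then $|\xi|^2\leq Chns$. Integrating \eqref{P2} along the path $r\mapsto\gamma(r)+(r/s)\xi$ gives
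\[
\tau(x,y)\leq T(x)-I(s)-p(s)\cdot\xi+C\big(s|\xi|^2+s^{1-\sigma}|\xi|^\sigma\big).
\]
Adding \eqref{P1} cancels the linear terms. In both cases we obtain
\[
G_x(y)\leq C(1+\ell)^2(hn)^{\sigma/2}\leq Cc_1^{\sigma/2}(1+T(x))^2\delta<\delta e^{T(x)},
\]
if $c_1$ is small. Hence $e^{-T(x)}(1-e^{-G_x(y)})<\delta$, which means that $y\in\Gamma_x^\delta$.

Proposition \ref{prop-tube} now gives
\[
U(x)-T(x)\leq C(1+T(x))^2\big(h+\mathcal E_\sigma(h)e^{-\theta n}\big).
\]
To conclude, use $\zO-v\leq e^{-T}(U-T)$ and $e^{-\theta n}\leq h+\exp(-\theta c_1\delta^{2/\sigma}/h)$.
\end{proof}

\section{Lower Error Bound and Convergence Rate of the Full Discretization Scheme}\label{sec-lower}

In this section $\sigma=2$. We build the test function of Lemma \ref{lem-comp} from a viscous approximation of $\tT$.

\subsection{Paraboloids Below the Minimum Time Function}
Let $\Theta(x)\in[1,\infty]$ be the smallest $\Theta\geq1$ for which there is $p\in\R^d$ with
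\begin{equation}\label{Theta}
T(y)\geq T(x)+p\cdot(y-x)-\tfrac\Theta2|y-x|^2\qquad\forall y\in\R^d.
\end{equation}
Note that $\Theta=1$ on $\K$, and that $\Theta$ is locally bounded in any open set where $T$ is $C^{1,1}$. Let $Q_h(x)$ be the closed cube of side $h$ centered at $x$, and set
\[
\Theta_h(x)=\min\Big\{\frac1h,\ \inf_{Q_h(x)}\Theta\Big\}.
\]

\begin{lemma}\label{lem-Theta}
\begin{enumerate}
\item If $x\notin\K$ and \eqref{Theta} holds, then $|p|\leq1/\lf$ and $\tT(y)\geq T(x)+p\cdot(y-x)-C\Theta|y-x|^2$ for all $y$.
\item For every ball $B$ of radius $2$ and every $t\geq1$, we have $|B\cap\{\Theta>t\}|\leq C/t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The bound on $p$ is the Lipschitz bound of $T$. Since $T$ is a supersolution, there is $\alpha\in S_1$ with $-p\cdot\alpha\geq F(x,\alpha)$. Let $r=|y-x|$, $t=2r\uf/\lf$ and $y'=y-t\alpha$. By \eqref{Theta},
\[
T(y')\geq T(x)+p\cdot(y-x)+tF(x,\alpha)-C\Theta r^2.
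\]
If $r\leq c/\Theta$, the right side is positive, so $T(y')=\tT(y')$. The claim then follows from $\tT(y)\geq\tT(y')-\tau(y',y)$ and $\tau(y',y)\leq tF(x,\alpha)+Cr^2$. If $r>c/\Theta$, it follows from the Lipschitz continuity of $\tT$.

(ii) This is the classical maximal function bound for convex functions. The function $\phi=C|\cdot|^2-\tT$ is convex. Since $\tT$ is Lipschitz, the measure $\mu=\Delta\phi\geq0$ has mass at most $C$ on every ball of radius $4$. Let $\mu^*(x)=\sup_{r\leq2}r^{-d}\mu(B(x,r))$, and let $\phi_x\geq0$ be $\phi$ minus a supporting affine function at $x$. For $r\leq1$, the mean of $\phi_x$ over $\partial B(x,2r)$ equals
\[
c_d\int_0^{2r}t^{1-d}\mu(B(x,t))\,dt\leq Cr^2\mu^*(x).
\]
As $\phi_x$ is nonnegative and subharmonic, $\phi_x\leq Cr^2\mu^*(x)$ on $B(x,r)$. Using $T\geq\tT$, and the Lipschitz bound for $|y-x|\geq1$, we get $\Theta(x)\leq C(1+\mu^*(x))$ for $x\notin\K$. The weak type $(1,1)$ maximal inequality concludes the proof.
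\end{proof}

\subsection{A Viscous Approximation}
We differentiate with respect to the viscosity, as in Evans \cite{Eva10}. As in \cite{CD25,CG25}, uniform convexity of the Hamiltonian controls the Laplacian at a logarithmic cost. We need a pointwise version, with a target, which we obtain from the maximum principle.

\begin{proposition}\label{prop-visc}
Let $\Theta,R\geq1$, and let $\psi\leq\min(\tT,R)$ be a quadratic polynomial with $\nabla^2\psi=-\Theta\,\mathrm{Id}$. For every $\varepsilon\in(0,1]$ there is a smooth function $u$, bounded with all its derivatives, such that
\begin{gather*}
|\nabla u|\leq C,\qquad\nabla^2u\leq m\,\mathrm{Id},\qquad N(y,\nabla u)\leq1+\tfrac\varepsilon2\Delta u+C\varepsilon,\\
\psi-C\varepsilon(R+\log\Theta)\leq u\leq\tT+C\varepsilon.
\end{gather*}
The constants $C$ and $m$ do not depend on $\varepsilon,\Theta,R,\psi$.
\end{proposition}
\begin{proof}
\textbf{Step 1: the Hamiltonian.} Let $L=F^2/2$. By \ref{A2}, homogeneity and the Lipschitz bounds on $F$,
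\[
L(y+\xi,q+w)+L(y-\xi,q-w)-2L(y,q)\leq C_1(|q|^2|\xi|^2+|w|^2).
\]
We have $\frac12N(y,p)^2=\max_q\{-p\cdot q-L(y,q)\}$, with a maximizer $|q|\leq\uf^2|p|$. Using $q\mp\pi/C_1$ as a competitor at $(y\pm\xi,p\pm\pi)$ gives
\[
N(y+\xi,p+\pi)^2+N(y-\xi,p-\pi)^2-2N(y,p)^2\geq c|\pi|^2-C|p|^2|\xi|^2.
\]
Define
\[
H_0(y,p)=\max\big\{N(y,p)^2-1,\ 2\uf^2(|p|^2-\lf^{-2})\big\}.
\]
The second term is the larger one when $|p|\geq\sqrt2/\lf$. Hence $H_0+C|y|^2-c|p|^2$ is convex on $\R^{2d}$, and $H_0$ is Lipschitz in $y$ uniformly in $p$. Also $H_0(y,0)=-1$, and $H_0\leq0$ wherever $N\leq1$.

Let $\eta=c\varepsilon^2$, with $c$ small. Let $H$ and $g$ be the mollifications of $H_0$ and $\min(\tT,R)$ at scale $\eta$, with even kernels. Each differs from the original function by at most $C\eta$. By \eqref{ext}, $N(y,\nabla\tT)\leq1$ almost everywhere. With Jensen's inequality, we obtain
\begin{equation}\label{Hprop}
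\begin{gathered}
\nabla^2H[(\xi,\pi),(\xi,\pi)]\geq c|\pi|^2-C|\xi|^2,\qquad|H(y,0)+1|\leq\tfrac12,\\
H(y,\nabla g)\leq C\eta,\qquad-\tfrac C\eta\,\mathrm{Id}\leq\nabla^2g\leq C\,\mathrm{Id}.
\end{gathered}
\end{equation}

\textbf{Step 2: the penalized equation.} For $t\in(0,1]$, consider
\begin{equation}\label{pen}
-t\Delta u+H(y,\nabla u)+e^{(u-g)/\eta}=0\qquad\text{in }\R^d.
\end{equation}
The constants $\inf g-\eta$ and $\sup g+\eta$ are a subsolution and a supersolution, and $H$ has quadratic growth in $p$. Solving on large balls and using the interior estimates of \cite[Chapter 4]{LU68}, we get a solution $u=u^t$ between these constants, bounded with all its derivatives. The linearized operator is
\[
\Lc=-t\Delta+\nabla_pH(y,\nabla u)\cdot\nabla+\beta,\qquad\beta=\eta^{-1}e^{(u-g)/\eta}.
\]
Its coefficients are bounded with all their derivatives, and $\inf\beta>0$. So $\Lc$ is an isomorphism from $C^{2,1/2}(\R^d)$ to $C^{0,1/2}(\R^d)$ \cite[Chapter 4]{Kry96}. It also obeys the maximum principle: a bounded smooth $\phi$ with $\Lc\phi\geq0$ on $\{\phi<0\}$ is nonnegative. By linearization, \eqref{pen} has a comparison principle. By the implicit function theorem, $t\mapsto u^t$ is $C^1$ with values in $C^{2,1/2}(\R^d)$, and $\Lc\,\partial_tu=\Delta u$.

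\textbf{Step 3: semiconcavity.} Differentiate \eqref{pen} twice in a unit direction $\nu$. By \eqref{Hprop} and the convexity of the exponential,
\[
\Lc u_{\nu\nu}\leq-c|\nabla u_\nu|^2+C_2+C_2\beta.
\]
Fix $m\geq C_2$ with $cm^2\geq C_2$. Then
\begin{equation}\label{ricc}
\Lc(m-u_{\nu\nu})\geq c|\nabla u_\nu|^2-C_2.
\end{equation}
The right side is nonnegative where $u_{\nu\nu}>m$, so $\nabla^2u\leq m\,\mathrm{Id}$. Then \eqref{pen} gives $H(y,\nabla u)+\eta\beta\leq dm$. Hence $|\nabla u|\leq C$ and $u\leq g+C\eta$. Also $2(N-1)\leq N^2-1\leq t\Delta u+C\eta$. For $t=\varepsilon$, this proves all the claims except the lower bound on $u$.

\textbf{Step 4: the derivative with respect to the viscosity.} Let $S=1+dm-\Delta u\geq1$. Summing \eqref{ricc} over a basis gives $\Lc S\geq cS^2-C$. Therefore
\[
\Lc\log S=\frac{\Lc S}S+t\frac{|\nabla S|^2}{S^2}+\beta(\log S-1)\geq cS-C-\beta.
\]
The function $\varrho=u-\inf g+2$ satisfies $1+\eta\leq\varrho\leq CR$. By \eqref{pen} and the convexity of $H$ in $p$,
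\[
\Lc\varrho=\nabla_pH\cdot\nabla u-H+\beta(\varrho-\eta)\geq-H(y,0)+\beta\geq\tfrac12+\beta.
\]
Finally, $\Lc\,\partial_tu\geq-S$. So $\Lc(\partial_tu+C_3\log S+C_4\varrho)\geq0$ for suitable constants, and the maximum principle gives
\begin{equation}\label{harnack}
\partial_tu\geq-C(R+\log S).
\end{equation}

\textbf{Step 5: integration.} The function $\Lambda(t)=\min(u^t-\psi)$ is locally Lipschitz on $(0,1]$. At a minimum point $y_t$ we have $\nabla^2u^t\geq-\Theta\,\mathrm{Id}$, so $S(y_t)\leq C\Theta$. For almost every $t$, \eqref{harnack} then yields
\[
\Lambda'(t)=\partial_tu^t(y_t)\geq-C(R+\log\Theta).
\]
For $t=\eta^2$, the function $g-\sqrt\eta\,(g-\inf g+1)$ is a subsolution of \eqref{pen}. Indeed, by \eqref{Hprop} and convexity, the left side is at most $C\eta-\sqrt\eta/2+e^{-1/\sqrt\eta}\leq0$. So $\Lambda(\eta^2)\geq-CR\sqrt\eta$. Integrating from $\eta^2$ to $\varepsilon$ gives the lower bound on $u^\varepsilon$.
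\end{proof}

\subsection{Convergence Rate Analysis}
To pass from $u$ to the scheme we average translates of $u$, in the manner of Krylov \cite{Kry00}. With an exponential kernel, the Laplacian at a node controls the Hessian on the whole stencil.

\begin{proposition}\label{prop-lower}
For every $\Oc\subset\R^d$ and every $x\in X^h$,
\[
U(x)\geq T(x)-Ch\big(1+T(x)+\log\Theta_h(x)\big).
\]
\end{proposition}
\begin{proof}
If $Q_h(x)$ meets $\K$, then $T(x)\leq Ch$. If $x\notin\Oc\cup\K$, then $U(x)=\infty$. We may exclude both cases. There is then a quadratic polynomial $\psi\leq\tT$ with
\[
\nabla^2\psi=-\Theta\,\mathrm{Id},\qquad1\leq\Theta\leq C\Theta_h(x),\qquad\psi(x)\geq T(x)-Ch,\qquad\sup\psi\leq R:=T(x)+C.
\]
Indeed, if $\Theta_h(x)<1/h$, apply Lemma \ref{lem-Theta}(i) at a point $x'\in Q_h(x)$ with $\Theta(x')\leq2\Theta_h(x)$. Otherwise take $\psi(y)=T(x)-Ch-|y-x|^2/(2h)$.

Let $u$ be given by Proposition \ref{prop-visc} with $\varepsilon=\uf\kappa^2e^\kappa h$. Let $W=u*\rho_h$, where $\rho_h$ is the probability density proportional to $e^{-|y|/h}$. Then $|\nabla W|\leq C$ and $|W-u|\leq Ch$. In particular $W\leq Ch$ on $\K$. Put
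\[
Q=dm-\Delta W=(dm-\Delta u)*\rho_h.
\]
Since $dm-\Delta u\geq0$, we have $0\leq Q(y')\leq e^\kappa Q(y)$ whenever $|y'-y|\leq\kappa h$. The matrix $m\,\mathrm{Id}-\nabla^2W$ is nonnegative with trace $Q$, so $\nabla^2W\geq-Q\,\mathrm{Id}$. By Jensen's inequality and the Lipschitz continuity of $N$ in $y$,
\[
N(y,\nabla W)\leq1-\tfrac\varepsilon2Q+Ch.
\]
For every node $y$ and every $\alpha$, Taylor's formula now gives
\[
hF(y,\alpha)+\E W(Y)-W(y)\geq hF(y,\alpha)\big(1-N(y,\nabla W(y))\big)-\tfrac12\kappa^2e^\kappa h^2Q(y)\geq-Ch^2,
\]
by the choice of $\varepsilon$. Lemma \ref{lem-comp} applies, and
\[
T(x)-Ch(R+\log\Theta)\leq W(x)\leq T(x)+Ch.\qedhere
\]
\end{proof}

For $E\subset\R^d$, write $\|\phi\|_{\ell^p(E)}=(h^d\sum_{x\in X^h\cap E}|\phi(x)|^p)^{1/p}$, with the supremum when $p=\infty$. We can now state the main result.

\begin{theorem}\label{th-main}
Assume \ref{A1} and \ref{A2} with $\sigma=2$. For every $h\leq h_0$, every $\delta\geq Ch$, every $\Oc\subset\R^d$ and every $x\in X^h\cap\Oc_\delta$,
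\begin{equation}\label{main-pt}
-Ch\big(1+\log\Theta_h(x)\big)\leq e^{T(x)/2}\big(\zO(x)-v(x)\big)\leq Ch\big(1+e^{-c\delta/h}\log(1/h)\big).
\end{equation}
If $\delta\geq Ch\log\log(1/h)$, the right side is at most $Ch$, and
\begin{equation}\label{main-lp}
\|\zO-v\|_{\ell^p(\Oc_\delta)}\leq Ch\min\{p,\log(1/h)\}\qquad\text{for all }1\leq p\leq\infty.
\end{equation}
The constants do not depend on $\delta$, $\Oc$ or $p$.
\end{theorem}
\begin{proof}
The upper bound in \eqref{main-pt} is Theorem \ref{th-upper}. By Proposition \ref{prop-lower}, $v-\zO\leq e^{-T}te^t$, where $t=Ch(1+T+\log\Theta_h)\leq1+T/4$. This gives the lower bound.

Since $\Theta_h\leq1/h$ and $T$ grows linearly, \eqref{main-lp} holds with the factor $\log(1/h)$. If $\Theta_h(x)>t$, then $\Theta>t$ on all of $Q_h(x)$. By Lemma \ref{lem-Theta}(ii), a unit ball $B$ contains at most $Ch^{-d}/t$ such nodes. Hence
\[
\|\log\Theta_h\|_{\ell^p(B)}^p\leq C\int_0^\infty ps^{p-1}e^{-s}\,ds\leq(Cp)^p.
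\]
Cover $\R^d$ by a lattice of unit balls and sum these norms with the weights $\sup_Be^{-T/2}$. This gives \eqref{main-lp} with the factor $p$.
\end{proof}

\section{Optimality of the Error Estimates}\label{sec-sharp}

The two examples below work for every interpolation that satisfies \eqref{interp}. Fix a unit vector $\omega$ with rationally independent coordinates, and a unit vector $\be\perp\omega$. The target is $\K=\overline B(4\be,1)$. Since $(Y-y)/h$ is an integer vector of norm at most $\kappa$,
\begin{equation}\label{noise}
|\omega\cdot(Y-y)|\geq c|Y-y|,\qquad\E|Y-y|^2\geq h^2.
\end{equation}

\subsection{The Dependence on $\delta$}

\begin{proposition}\label{prop-sharp}
Let $f=1$ if $\sigma=2$, and $1/f=1+|\omega\cdot\alpha|^\sigma$ if $1\leq\sigma<2$. For $\delta\geq h^{\sigma/2}$ and $\Oc=\Gamma_0^\delta$,
\[
\zO(0)-v(0)\geq c\,\mathcal E_\sigma(h)\exp\big(-C\delta^{2/\sigma}/h\big)-Ch.
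\]
\end{proposition}
\begin{proof}
Assumptions \ref{A1} and \ref{A2} hold, $T(0)=3$, and
\begin{equation}\label{gap}
F(y,\alpha)\geq1,\qquad F(y,\alpha)-\be\cdot\alpha\geq\tfrac12|\omega\cdot\alpha|^\sigma.
\end{equation}
Let $n=\delta^{2/\sigma}/h\geq1$. Lemma \ref{lem-comp} with $W=3-\be\cdot y$ gives $\zO(0)-v(0)\geq-Ch$. This suffices if $n>\log(1/h)$, so assume $n\leq\log(1/h)$.

Every $y\in\Oc$ lies on a path from $0$ to $\K$ along which $\int(F-\be\cdot\gamma')\leq C\delta$. Let $l\leq4$ be the length of that path up to $y$. By \eqref{gap} and H\"older's inequality,
\[
l\leq\be\cdot y+C\delta,\qquad|\omega\cdot y|\leq C\sqrt{nh}\;l^{1-1/\sigma}.
\]
Put $s_0=\sqrt h$ if $\sigma=2$, and $s_0=1$ otherwise. Define
\[
s=\be\cdot y+s_0,\qquad\eta=\frac{\omega\cdot y}{\sqrt{hs}},\qquad r=\sqrt{h/s}.
\]
On $\Nc$ we have $s\geq s_0/2$, $r\leq2h^{1/4}$ and $|\eta|\leq\rho:=C\sqrt n$.

Let $\Psi=s^{-\mu}\cosh(\lambda\eta)$, with $\lambda=A\rho$. We take $\mu=0$ if $\sigma=2$, and $\mu=c_1\lambda^2$ otherwise. In one step from a node $y\in\Oc\setminus\K$, the factor $s^{-\mu}$ is multiplied by $1+O(\mu r^2)$, and $\eta$ changes by
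\[
\Delta\eta=r\,\omega\cdot(Y-y)/h+O(\rho r^2).
\]
For small $h$, we thus have $\lambda|\Delta\eta|\leq1$ and $|\E\Delta\eta|\leq r|\omega\cdot\alpha|+C\rho r^2$. By \eqref{noise}, $\E(\Delta\eta)^2\geq cr^2$. Taylor's formula gives
\[
\E\Psi(Y)-\Psi(y)\geq\Psi\big((c\lambda^2-C\lambda\rho-C\mu)r^2-\lambda r|\omega\cdot\alpha|\big)\geq\lambda r\Psi\,(2r-|\omega\cdot\alpha|),
\]
if $c_1$ is small and then $A$ is large. For $\sigma<2$, we also take $A$ so large that $4^{-\mu}e^{\lambda\rho}\leq1/2$.

Let $V=\Psi-\log s$ if $\sigma=2$, and $V=\Psi-1/2$ otherwise. In the first case, $\E\log s(Y)\leq\log s+r^2$ and $\lambda\Psi\geq1$. So in both cases
\[
\E V(Y)-V(y)\geq\lambda r\Psi\,(r-|\omega\cdot\alpha|).
\]
Set
\[
W=3-\be\cdot y+ah^{\sigma/2}V,\qquad a=(4\lambda2^\mu e^{\lambda\rho})^{-1}\geq e^{-Cn},
\]
so that $a\lambda\Psi\leq1/4$ on $\Nc$. By \eqref{gap},
\[
hF+\E W(Y)-W(y)\geq\tfrac h2|\omega\cdot\alpha|^\sigma+a\lambda\Psi\,h^{\sigma/2}r\,(r-|\omega\cdot\alpha|).
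\]
This is clearly nonnegative if $|\omega\cdot\alpha|\leq r$. It is also nonnegative if $|\omega\cdot\alpha|>r$, because then
\[
\tfrac h2|\omega\cdot\alpha|^{\sigma-1}\geq\tfrac12s^{1-\sigma/2}h^{\sigma/2}r\geq\tfrac14h^{\sigma/2}r.
\]
The increments of $W$ are at most $Ch+Ch^{\sigma/2}r\leq Ch$ in modulus. On $\Nc\cap\K$ we have $\be\cdot y\geq3$, so $W\leq h$. Finally, $W(0)\geq3+\frac a2\mathcal E_\sigma(h)$. Lemma \ref{lem-comp} concludes the proof.
\end{proof}

In particular, for a small constant $c$, the error in this example is not $O(h)$ when $\sigma=2$ and $\delta=ch\log\log(1/h)$, or when $\sigma<2$ and $\delta=c(h\log(1/h))^{\sigma/2}$.

\subsection{The Dependence on the Norm}
We construct a lens that focuses a cone of optimal trajectories at the origin.

\begin{proposition}\label{prop-lens}
There is an isotropic speed $f\in C^\infty(\R^d)$, equal to $1$ outside a compact set, for which the unconstrained scheme satisfies
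\[
\|z^h-v\|_{\ell^p(\R^d)}\geq ch\min\{p,\log(1/h)\}\qquad\text{for }C\leq p\leq\infty.
\]
\end{proposition}
\begin{proof}
Let $\chi$ be smooth, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. Put
\[
\phi(y)=\chi(y)(3-|y|)+(1-\chi(y))(|y-4\be|-1).
\]
Then $\nabla\phi=-\be$ on the segment $(0,3\be]$. The function $|\nabla\phi|^2$ extends smoothly to $\R^d$ and equals $1$ outside $\{1\leq|y|\leq2\}$. Let $1/f=\vartheta(|\nabla\phi|^2)$, where $\vartheta>0$ is smooth and $\vartheta(t)\geq\sqrt t$, with equality for $t\geq1/4$. Then $T\geq\phi$. Equality holds along the integral curves of $-\nabla\phi$ that stay near the segment until they reach $\K$. Write $\hat y=y/|y|$. By continuous dependence of these curves, there is a small $\theta_1>0$ such that
\[
T(y)=3-|y|\qquad\text{on }\mathcal C=\{0<|y|\leq1,\ |\hat y-\be|\leq2\theta_1\}.
\]

Fix a node $x$ with $|\hat x-\be|\leq\theta_1/2$ and $C_1h\leq|x|<1/2$, where $C_1$ is large. Define
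\[
\zeta(y)=\frac{|\hat y-\be|^2}{\theta_1^2}+\frac{|x|}{4|y|},\qquad\mathcal D=\{y\in X^h\mid0<|y|<1/2,\ \zeta(y)<1\}.
\]
At $y\in\mathcal D$ we use the control $\alpha=\hat y$. Then $Y\in\mathcal C$ and $|Y|\geq|x|/8$. Let $Y^\perp$ be the component of $Y$ orthogonal to $\hat y$. By \eqref{noise}, $\E|Y^\perp|^2\geq ch^2$ if $\theta_1$ is small. Since $|Y|\geq\hat y\cdot Y+|Y^\perp|^2/(2|Y|)$, we obtain
\[
\E|Y|\geq|y|+h+\frac{c_2h^2}{|y|}.
\]
By Taylor's formula,
\[
\E\log|Y|\leq\log|y|+\frac{\kappa h}{|y|},\qquad\E\zeta(Y)-\zeta(y)\leq\frac h{|y|^2}\Big(Ch-\frac{|x|}4\Big)\leq0.
\]
With a large constant $B$, let
\[
W(y)=T(y)+\frac{c_2h}\kappa\Big(\log|y|+\zeta(y)\log\frac8{|x|}\Big)+Bh(2-|y|).
\]
By Theorem \ref{th-upper}, $U\leq T+Ch$ on $\mathcal C$. So $U\leq W$ at the nodes $Y\notin\mathcal D$ reached from $\mathcal D$, since these satisfy $\zeta(Y)\geq1$ or $|Y|\geq1/2$. On the finite set $\mathcal D$, \eqref{onestep} and the three inequalities above give $(U-W)(y)<\E(U-W)(Y)$. Hence $U\leq W$ on $\mathcal D$. Since $\zeta(x)\leq1/2$, it follows that
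\[
v(x)-z^h(x)\geq ch\log(1/|x|)-Ch.
\]
Take $r=\max\{e^{-p},\sqrt h\}$. At least $c(r/h)^d$ such nodes $x$ satisfy $r/2\leq|x|\leq r$, and $r^{d/p}\geq e^{-d}$. The result follows.
\end{proof}

\section{Application to the Computational Complexity of the Multilevel Method}\label{sec-ml}

\subsection{Uniform Error Bounds on Geodesic Sets}
Let $\sigma=2$. Let $\Ks$ be a source set, disjoint from $\K$, that satisfies the same conditions as $\K$. The constants may now also depend on $\Ks$. The function $T_{\rm s}(y)=\min_{x\in\Ks}\tau(x,y)$ is the minimum time function of $\Ks$ for the speed $f(x,-\alpha)$. We denote its extension by $\tT_{\rm s}$ and its discrete approximation by $U_{\rm s}$. Put
\[
\tau^*=\min(T_{\rm s}+T),\qquad G=T_{\rm s}+T-\tau^*,\qquad\G_\eta=\{G<\eta\}.
\]

\begin{corollary}\label{cor-geo}
Let $Ch\leq\eta\leq1$ and $\Oc\supset\G_{2\eta}$. Then $|U-T|\leq Ch\log(1/h)$ on $X^h\cap\G_\eta$. If moreover $\Oc\supset\Ks$, then
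\[
-Ch(1+\log\Theta_h)\leq U-T\leq Ch\qquad\text{on }X^h\cap\G_\eta.
\]
The constants do not depend on $\eta$ or $\Oc$. The analogous bounds hold for $U_{\rm s}-T_{\rm s}$.
\end{corollary}
\begin{proof}
The lower bounds are Proposition \ref{prop-lower}. For $x\in\G_\eta$ we have $T(x)\leq\tau^*+1$ and $G(y)\leq G(x)+\tau(x,y)+T(y)-T(x)$. Hence $\Gamma_x^{c\eta}\subset\G_{2\eta}$, and Theorem \ref{th-upper} gives the first claim.

The function $\widetilde G=\tT_{\rm s}+\tT-\tau^*$ is semiconcave. It is at most $G$, with equality outside $\Ks\cup\K$. It is also nonnegative. Indeed, if $y\notin\Ks$, then $\tT_{\rm s}(y)=\tau(x',y)$ for some $x'\in\Ks$, and $\tau(x',y)+\tT(y)\geq T(x')\geq\tau^*$. The case $y\notin\K$ is symmetric.

The square root of a nonnegative semiconcave function on $\R^d$ is Lipschitz. An optimal path from $x\in\G_\eta$ to $\K$ stays in $\G_\eta$. So its $c\sqrt\eta$-neighborhood lies in $\G_{2\eta}\cup\Ks\cup\K$. Now apply Proposition \ref{prop-tube} with $n=n_0$ and $t_0=1/h$.
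\end{proof}

When $\Theta$ is bounded on $\G_\eta$, this is a two-sided bound of order $1$, with a constant independent of $\eta$, down to $\eta$ of order $h$. It is the estimate asked for in \cite[Remark 5.7]{AL24}, with the convention that the nodes of the source set are available to the scheme.

\subsection{A Multilevel Method and Its Complexity}
We consider the following version of the method of \cite{AGL23}. Fix a large constant $B$, and then a small $h_1$. For $l\geq1$, set
\[
h_l=8^{1-l}h_1,\qquad\eta_l=Bh_l\log(1/h_l),
\]
so that $\eta_1\leq1$ and $\eta_{l+1}\leq\eta_l/6$. Start from a ball $\Oc^1\supset\G_2$. At level $l$:
\begin{enumerate}
\item compute $\Sigma_l=U_{\rm s}+U$ on $X^{h_l}\cap\Oc^l$, with the schemes restricted to $\Oc^l$;
\item set $\tau_l=\min\Sigma_l$;
\item let $\Oc^{l+1}$ be the union of the cubes $Q_{h_l}(y)$ over the nodes with $\Sigma_l(y)\leq\tau_l+\eta_l$.
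\end{enumerate}

\begin{theorem}\label{th-ml}
For every $l\geq1$,
\[
|\tau_l-\tau^*|\leq\eta_l/4,\qquad\G_{2\eta_{l+1}}\subset\Oc^{l+1}\subset\G_{2\eta_l}.
\]
If $|\G_\eta|=O(\eta^{(d-1)/2})$ as $\eta\to0$, the method computes $\tau^*$ within $\varepsilon$ using $\widetilde O(\varepsilon^{-(d+1)/2})$ nodes in total, where $\widetilde O$ omits logarithmic factors.
\end{theorem}
\begin{proof}
Assume by induction that $\Oc^l\supset\G_{2\eta_l}$. For $B$ large, Proposition \ref{prop-lower} and Corollary \ref{cor-geo} give
\[
\Sigma_l\geq\tau^*+\min\{G,3\}-\eta_l/8\ \text{ at all nodes},\qquad\Sigma_l\leq\tau^*+G+\eta_l/8\ \text{ at the nodes of }\G_{\eta_l}.
\]
Moreover, $G$ oscillates by at most $\eta_l/8$ on each cube. Hence $|\tau_l-\tau^*|\leq\eta_l/4$.

A point with $G<2\eta_{l+1}\leq\eta_l/3$ lies in the cube of a node where $\Sigma_l\leq\tau^*+7\eta_l/12\leq\tau_l+\eta_l$. So it belongs to $\Oc^{l+1}$. Conversely, every selected node has $G\leq11\eta_l/8$, so $\Oc^{l+1}\subset\G_{2\eta_l}$.

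Level $l+1$ therefore has at most $9^dh_l^{-d}|\G_{2\eta_l}|$ nodes. Under the volume condition this is $\widetilde O(h_l^{-(d+1)/2})$. Sum over the levels until $\eta_l\leq\varepsilon$.
\end{proof}

\begin{remark}
The volume condition holds when there are finitely many optimal paths from $\Ks$ to $\K$ and $G$ grows at least quadratically away from them. This is the typical case considered in \cite{AGL23}. Whenever fast marching solves the scheme, the number of local updates has the same order, up to logarithms. A full grid with the same final step has $\widetilde O(\varepsilon^{-d})$ nodes.
\end{remark}

\begin{remark}
For $\sigma<2$ we have proved the upper error bound and its optimality, but no counterpart of Proposition \ref{prop-lower}. In that case Proposition \ref{prop-sharp} shows that an error $O(h^\gamma)$ on $\delta$-geodesic sets with $\delta=O(h^\gamma)$ cannot hold in general for $\gamma>\sigma/2$, since shrinking $\Oc$ increases $\zO$. So for speeds that are only Lipschitz in the direction, the exponent $1/2$ found in \cite[Remark 5.7]{AL24} cannot be improved uniformly over the sets $\Oc$ considered here.
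\end{remark}

\end{document}
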